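# The Round Complexity of Distributed Convex Learning with Long Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of communication several convex learning problems require when the protocol is arbitrary and its messages may be very long. Finding a halfspace consistent with $n$ distributed examples of margin $\gamma$, using messages of $M$ bits, takes
$$\Theta\Big(\min\Big\{\Big(\frac{\log n}{\log M}\Big)^{1/3}\gamma^{-2/3},\ \gamma^{-1}\Big\}\Big)$$
rounds. The bounds match up to absolute constants when the dimension is $d\gtrsim\gamma^{-2}\log n$ and $\mathrm{poly}(d/\gamma)\le M\le n^{1/13}$.

We also show that an $\alpha$-approximation for $\ell_\infty$ regression takes $\tilde\Theta\big((d/\alpha^2)^{1/3}\big)$ rounds. Smooth strongly convex problems with condition number $\kappa$ take $\Omega(\sqrt\kappa\log\frac1\epsilon)$ rounds, even with messages of length exponential in $d/(\kappa^{3/2}\log\kappa)$. All lower bounds hold for two machines and randomized protocols, with no restriction on local computation or on the content of the messages.

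## 1 Introduction

We study the problem
$$F^\star:=\min_{\|x\|\le1}F(x),\qquad F(x):=\max_{i\in[m]}f_i(x),\tag{1}$$
where the convex function $f_i\colon\mathbb R^d\to\mathbb R$ is known only to machine $i$, together with its counterpart for sums of smooth functions. The main example is linear classification, where $-f_i(x)$ is the smallest margin that $x$ attains on the examples of machine $i$.

Synchronization is often more expensive than bandwidth. Many distributed methods therefore send more than a gradient, such as a Hessian, a coreset or a surrogate of the local objective, in order to save rounds. We ask how many rounds can be saved in this way.

The standard lower bounds do not answer this question. Arjevani and Shamir (2015) show that $\Omega(\sqrt\kappa\log\frac1\epsilon)$ rounds are needed for smooth strongly convex functions, and $\Omega(1/\epsilon)$ for Lipschitz functions. Beyond a single round, their results require a structural assumption on the algorithm. Their instances need some such restriction, because a machine can describe its entire function in one message of polynomial length. Polynomial lower bounds on the total number of bits likewise say nothing about rounds once a single message exceeds the bound.

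To our knowledge, no round lower bound growing polynomially in $1/\gamma$, $\kappa$ or $d$ was known for unrestricted protocols with messages of arbitrary polynomial length. We prove such bounds, and for problem (1) we match them up to a constant factor.

### 1.1 Main Contributions and Structure

- In Section 4 we show that problem (1) with $n$ affine pieces has round complexity $\Theta(\Lambda^{1/3}\epsilon^{-2/3})$, where $\Lambda=\min\{\log n/\log M,\,1/\epsilon\}$. The lower bound already holds for finding any separating halfspace on data of margin $\epsilon$. It also gives a pass lower bound for streaming algorithms, and an unconditional $\Omega(1/\epsilon)$ bound for Lipschitz convex functions.
- In Section 5 we determine the trade-off between rounds and approximation ratio for $\ell_\infty$ regression on two machines, up to a factor $\log^{1/3}n$.
- In Section 6 we prove the lower bound $\Omega(\sqrt\kappa\log\frac1\epsilon)$ for all protocols, in dimension $O(\kappa^{3/2}\log\kappa\log M)$. In this regime accelerated gradient descent is optimal in its number of rounds.

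Section 2 defines the model, and Section 3 collects the lemmas used later.

### 1.2 Related Work

**Rounds in distributed optimization.** Besides the results of Arjevani and Shamir (2015), round lower bounds are known for span algorithms on networks (Scaman et al., 2017) and for algorithms with oracle access to the objective (Woodworth et al., 2018). Our machines know their functions completely. Assadi et al. (2019) prove an unconditional trade-off between rounds and bits for linear programming. Their hard instances are planar, so they give no polynomial dependence on the dimension or the inverse margin.

**Bits in distributed optimization.** The study of total communication goes back to Tsitsiklis and Luo (1987). Later work includes Vempala et al. (2020), Alistarh and Korhonen (2021) and Ghadiri et al. (2024). Their lower bounds are polynomial in the dimension, the number of machines and the number of digits of precision.

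**Distributed classification.** Boosting finds a consistent majority vote of halfspaces in $O(\log n)$ rounds (Balcan et al., 2012; Daumé et al., 2012). Kane et al. (2019) and Braverman et al. (2021) study the number of bits needed to learn halfspaces. Dagan and Feldman (2020) show that interaction is necessary for large-margin learning under privacy or communication constraints on each example.

**The exponents 2/3 and 1/3.** The rate $\epsilon^{-2/3}$ is known from oracle models. It appears in the minimization of a maximum of losses (Carmon et al., 2021), and in matrix games with matrix–vector queries (Kornowski and Shamir, 2025; Karmarkar et al., 2026). Those lower bounds rely on hiding the data from the algorithm, and do not apply to a machine that holds it. For $\ell_\infty$ regression, Jambulapati et al. (2022) obtain a constant approximation with $\tilde O(d^{1/3})$ linear system solves. Woodruff and Yasuda (2022) obtain an $\tilde O(\sqrt d)$ approximation in one pass.

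**Proof techniques.** Our lower bounds start from the chain instances of oracle complexity (Nemirovski, 1994; Carmon et al., 2021). We hide each link of the chain among many nearly orthogonal decoys, so that its owner must follow the chain to learn which link matters. This reduces pointer chasing to optimization. Lemma 2 adapts the standard argument for pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020).

The upper bound combines Gaussian smoothing with the acceleration scheme of Monteiro and Svaiter (2013), following Bubeck et al. (2019) and Carmon et al. (2020). To describe a smoothed function locally we use Gaussian reweighting, as in Carmon et al. (2023), and the perceptron-type covering argument of Zhang (2002).

## 2 Formal Setting

Norms are Euclidean unless indicated. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (protocol).** In an *$(r,M)$-protocol*, the machines communicate for $r$ rounds. In each round they simultaneously post $M$ bits each. A message is an arbitrary function of the sender's input, all earlier messages, and shared random bits. The output is a function of the messages and the random bits. The protocol *solves* a task if, on every admissible input, its output is correct with probability at least $2/3$.

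On inadmissible inputs the protocol still stops after $r$ rounds, with an arbitrary output. A parameter server with unlimited downlink can be simulated in this model. Lower bounds for two machines extend to more machines by leaving the others without data.

**Assumption 1 ($n$ affine pieces).** Each $f_i$ is a maximum of functions $\langle a,x\rangle+b$ with $\|a\|\le1$ and $|b|\le1$. There are at most $n$ such functions in total.

**Assumption 2 (condition number $\kappa$).** The functions $f_1,f_2$ are $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, with $L/\mu=\kappa$.

### 2.1 Key Settings Covered by the Model

**Large-margin classification.** We multiply each example by its label and write the result as $w$, with $\|w\|\le1$. A *separator* is a vector $x$ with $\langle w,x\rangle>0$ for every example. The data have *margin* $\gamma$ if some unit vector makes all these inner products at least $\gamma$. Taking the pieces $-\langle w,x\rangle$ gives an instance of (1) with $F^\star\le-\gamma$. Any solution of accuracy $\gamma/2$ is then a separator.

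**Streaming algorithms.** An algorithm with $p$ passes and $M$ bits of memory gives a $(2p,M)$-protocol for two machines. The machines take turns running the algorithm on their data and posting its memory. Hence our lower bounds for classification and regression also bound the number of passes.

## 3 Hidden Chains and Local Models

The first two lemmas serve the lower bounds, and the last two serve the upper bounds.

### 3.1 A Hidden Path

Let $M\ge400$ and $N:=2M^5$. Draw independent, uniformly random functions $\pi_1,\pi_2,\dots\colon\mathbb Z_N\to\mathbb Z_N$. Machine 1 holds those with odd index, and machine 2 those with even index. Define
$$i_0=i_1=0,\qquad i_{j+1}=i_{j-1}+\pi_j(i_j).$$
We call $\mathcal S:=\mathbb Z_N^2$ the set of *states*. The *true path* $s_j:=(i_{j-1},i_j)$ satisfies
$$s_{j+1}=P_j(s_j),\qquad\text{where}\quad P_j(a,b):=(b,\,a+\pi_j(b)).$$
Each $P_j$ is a permutation of $\mathcal S$, known to the holder of $\pi_j$.

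**Lemma 2.** *Let $r\le M$. After any $(r,M)$-protocol, the law of $i_{r+2}$ given the messages and the random bits has expected total variation distance at most $1/20$ from uniform. In particular, its parity cannot be guessed with probability $2/3$.*

*Proof.* Fix the random bits. Let $R_t$ consist of the messages of the first $t$ rounds and of $i_0,\dots,i_{t+1}$. Fixing $R_t$ imposes separate conditions on the two inputs, so the inputs are independent given $R_t$. Let $e_t$ be the expected distance from uniform of $i_{t+2}$ given $R_t$. Then $e_0=0$.

Let $1\le t\le r$, and let $Z$ be the message sent in round $t$ by the holder of $\pi_{t+1}$. Given $R_{t-1}$, both $i_{t+1}$ and the other message of round $t$ are functions of the other machine's input. This has two consequences:

- The law of $\pi_{t+1}$ given $R_t$ equals its law given $(R_{t-1},Z)$.
- The law of $i_{t+1}$ given $(R_{t-1},Z)$ equals its law given $R_{t-1}$.

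Let $\tau(i)\in[0,1]$ be the distance from uniform of $\pi_{t+1}(i)$ given $(R_{t-1},Z)$. Since $i_t$ is part of $R_t$, we get
$$e_t=\mathbb E\,\tau(i_{t+1})\le e_{t-1}+\frac1N\sum_i\mathbb E\,\tau(i).$$
The values $\pi_{t+1}(i)$ are independent. Their mutual informations with $(R_{t-1},Z)$ therefore sum to at most the entropy of $(R_{t-1},Z)$. This entropy is at most $t(2M+\log_2N)\le3M^2$. By the inequalities of Pinsker and Jensen,
$$\frac1N\sum_i\mathbb E\,\tau(i)\le\sqrt{\frac{3M^2}{2N}}\le M^{-3/2}.$$
Thus $e_r\le M^{-1/2}\le1/20$. Removing $i_0,\dots,i_{r+1}$ from the conditioning does not increase the expected distance. ∎

### 3.2 Linear Links

Let $\delta\in(0,1)$ and $D:=\lceil10\delta^{-2}\ln N\rceil$. By Hoeffding's inequality and a union bound, there are unit vectors $u_s\in\{\pm D^{-1/2}\}^D$, indexed by $s\in\mathcal S$, such that
$$|\langle u_s,u_{s'}\rangle|\le\delta\qquad\text{for } s\ne s'.\tag{2}$$
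These vectors are fixed and public.

For $x=(x_1,\dots,x_k)\in(\mathbb R^D)^k$, define the *links* $a_{j,s}$ by
$$\langle a_{j,s},x\rangle:=\langle u_s,x_j\rangle-\langle u_{P_j(s)},x_{j+1}\rangle\qquad(1\le j<k).$$
On the last level, put $\langle a_{k,s},x\rangle:=\langle u_s,x_k\rangle$ if the second entry of $P_k(s)$ is odd, and $a_{k,s}:=0$ otherwise. The holder of $\pi_j$ knows all links of level $j$.

**Lemma 3.** *Let $x^\natural:=(u_{s_1},\dots,u_{s_k})$.*

1. *If $i_{k+1}$ is even, then $|\langle a_{j,s},x^\natural\rangle|\le2\delta$ for all $j$ and $s$.*
2. *If $i_{k+1}$ is odd, then $\sum_{j=1}^k\langle a_{j,s_j},x\rangle=\langle u_{s_1},x_1\rangle$ for all $x$.*

*Proof.* Let $j<k$. For $s=s_j$, the link has value $1-1=0$ at $x^\natural$. For $s\ne s_j$ we have $P_j(s)\ne s_{j+1}$, because $P_j$ is a permutation, so (2) bounds both terms. If $i_{k+1}$ is even, then $a_{k,s_k}=0$, and (2) bounds the other links of level $k$. If $i_{k+1}$ is odd, the sum telescopes. ∎

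### 3.3 Describing a Smoothed Function

For $\sigma>0$ write $f^\sigma(x):=\mathbb E f(x+\sigma\xi)$ with $\xi\sim\mathcal N(0,I_d)$. The next lemma shows that one message can describe $f^\sigma$ on a neighborhood of radius about $\sigma\sqrt{\log M}$.

**Lemma 4.** *Let $f$ be convex and 1-Lipschitz with $|f(0)|\le1$. Let $\sigma,\zeta\in(0,1]$, and suppose that $\rho:=\sigma\sqrt{\ln M}/6\le1$. Fix a public segment in the ball of radius 3. The holder of $f$ can send $Cd^2M^{1/4}\rho^{-1}\zeta^{-3}$ bits that determine a convex 1-Lipschitz function $\hat f$ with $|\hat f-f^\sigma|\le\zeta$ at all points within distance $2\rho$ of the segment.*

*Proof.* Cover the neighborhood by at most $7/\rho$ balls of radius $3\rho$ with centers on the segment. Put $\eta:=\zeta/4$. In each ball, fix an $\eta$-net with at most $(7/\eta)^d$ points.

Consider one ball, with center $y$. In the $L^2$ space of the standard Gaussian measure, let
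$$\varphi(\xi):=f(y+\sigma\xi),\qquad K_z(\xi):=\exp\big(\langle\xi,z\rangle-\|z\|^2/2\big).$$
Then $f^\sigma(y+\sigma z)=\langle\varphi,K_z\rangle$ and $\|\varphi\|\le4+\sigma\sqrt d\le5\sqrt d$. On the ball we have $\|z\|\le\frac12\sqrt{\ln M}$, so $\|K_z\|^2=e^{\|z\|^2}\le M^{1/4}$.

The sender starts from $\hat\varphi=0$ and corrects the residual greedily. While some net point has $|\langle\varphi-\hat\varphi,K_z\rangle|>\eta$, it sends this point and the sign $\varsigma$ of the inner product. It then adds $\varsigma\eta M^{-1/4}K_z$ to $\hat\varphi$.

Each correction decreases $\|\varphi-\hat\varphi\|^2$ by at least $\eta^2M^{-1/4}$. So there are at most $25dM^{1/4}/\eta^2$ corrections, each of $O(d\log(1/\eta))$ bits. Summing over the balls gives the stated length.

The receivers now have estimates of $f^\sigma$ with error at most $\eta$ at all net points. By a fixed rule, they select a convex 1-Lipschitz function $\hat f$ within $\eta$ of these estimates. One exists, namely $f^\sigma$. The two functions differ by at most $2\eta$ on the nets, and so by at most $4\eta$ on the balls. ∎

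### 3.4 A Descent Lemma for Local Models

**Lemma 5.** *Let $G=G_0+2(\|\cdot\|-1)_+$, where $G_0$ is convex and 1-Lipschitz, and let $G^\star:=\min G$. Let $\Delta,\rho\in(0,1]$ and $\zeta:=\Delta\rho^2/1200$.*

*Suppose that querying a segment in the ball of radius 3 returns a convex 3-Lipschitz function $\hat G$ with $|\hat G-G|\le\zeta$ within distance $2\rho$ of the segment. Then, given a point with $G\le G^\star+9\Delta/8$, at most $4\rho^{-2/3}$ queries suffice to find a point with $G\le G^\star+\Delta/4$.*

*Proof.* Projecting $x$ onto the unit ball decreases $G$ by at least $(\|x\|-1)_+$. Hence $G$ has a minimizer $x^\star$ in that ball, and
$$(\|x\|-1)_+\le G(x)-G^\star.$$
We maintain a triple $(x,v,A)$ and the potential
$$\Phi:=A\,(G(x)-G^\star)+\tfrac12\|v-x^\star\|^2.$$
Initially $x$ is the given point, $v=0$ and $A=1/\Delta$, so $\Phi\le13/8$. The value $A$ only increases. As long as $\Phi\le2$, both $x$ and $v$ have norm at most 3.

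*One step.* Query the segment $[x,v]$. For $0<a\le8/\Delta-A$, define
$$A^+:=A+a,\qquad y:=\frac{Ax+av}{A^+},\qquad\lambda:=\frac{A^+}{a^2},\qquad x^+:=\operatorname*{arg\,min}_z\Big\{\hat G(z)+\frac\lambda2\|z-y\|^2\Big\}.$$
The distance $\|x^+-y\|$ is continuous in $a$. It is at most $3/\lambda$, so it tends to zero as $a\to0$.

If this distance is at most $\rho$ for $a=8/\Delta-A$, choose that value of $a$ and call the step *final*. Otherwise choose a smaller $a$ for which the distance equals $\rho$. Put $g:=\lambda(y-x^+)\in\partial\hat G(x^+)$ and $v^+:=v-ag$.

*Change of the potential.* Let $z\in\{x,x^\star\}$. Then $\|z-x^+\|\le7$, so both $x^+$ and $z':=x^++\frac\rho7(z-x^+)$ lie within distance $2\rho$ of the segment. By convexity of $G$ and $\hat G$,
$$G(z)-G(x^+)\ge\frac7\rho\big(G(z')-G(x^+)\big)\ge\langle g,z-x^+\rangle-\frac{14\zeta}\rho.$$
We use this with weight $A$ at $z=x$ and weight $a$ at $z=x^\star$:
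$$A^+(G(x^+)-G^\star)-A(G(x)-G^\star)\le A^+\langle g,x^+-y\rangle+a\langle g,v-x^\star\rangle+\frac{14A^+\zeta}\rho.$$
The second term of $\Phi$ changes by $-a\langle g,v-x^\star\rangle+\frac{a^2}2\|g\|^2$. Adding the two changes, and using $a^2\lambda=A^+\le8/\Delta$, gives
$$\Phi^++\frac12\Big(\frac{A^+}a\Big)^2\|x^+-y\|^2\le\Phi+\frac{112}{1200}\rho.\tag{3}$$

*Number of steps.* Over at most $4/\rho$ steps, the error terms in (3) sum to less than $3/8$. So $\Phi\le2$ throughout these steps. Suppose that the first $T\le4/\rho$ steps are not final. Summing over them, we obtain
$$\sum(A^+/a)^2\le4/\rho^2,\qquad\sum a/A^+\le\ln8.$$
Hölder's inequality gives $T^3\le4(\ln8)^2/\rho^2$, that is, $T\le2.6\rho^{-2/3}<\lfloor4/\rho\rfloor$.

A final step therefore occurs within the first $4\rho^{-2/3}$ steps. After it, $A=8/\Delta$ and $G(x)-G^\star\le\Phi/A\le\Delta/4$. ∎

## 4 Large-Margin Classification and Piecewise Affine Objectives

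**Theorem 6.** *Let $\epsilon\in(0,\frac12]$ and $n\ge M$, and put*
$$\Lambda:=\min\Big\{\frac{\log n}{\log M},\ \frac1\epsilon\Big\}.$$

- *Suppose that $M\ge(2d/\epsilon)^C$. For any number of machines, there is a deterministic $(r,M)$-protocol that solves (1) under Assumption 1 to additive accuracy $\epsilon$, with*
$$r\le C\Lambda^{1/3}\epsilon^{-2/3}.$$
- *Suppose that $\Lambda\ge13$, $M\ge\max\{400,1/\epsilon\}$ and $d\ge C\Lambda\epsilon^{-2}\log M$. Every two-machine $(r,M)$-protocol that finds a separator for all data sets of at most $n$ examples with margin $\epsilon$ has*
$$r\ge c\Lambda^{1/3}\epsilon^{-2/3}.$$

By Section 2.1, both bounds apply to both tasks, up to a factor 2 in $\epsilon$. Since $\Lambda\log M\le\log n$, dimension $C\epsilon^{-2}\log n$ suffices for the lower bound. This is the order of the dimension to which a random projection reduces any instance with margin $\epsilon$.

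The theorem can also be read as a bound on message length. Within its parameter range, and for $C\gamma^{-2/3}\le r\le c/\gamma$, finding a separator in $r$ rounds takes messages of length
$$M=n^{\Theta(1/(\gamma^2r^3))}.$$
With fewer than $c\gamma^{-2/3}$ rounds, the messages must have length $n^{\Omega(1)}$.

**Remark 7 (proper and improper output).** Let $d$ and $M$ be suitable fixed powers of $1/\gamma$, and let $n=M^{13}$. Boosting finds a consistent majority vote in $O(\log\frac1\gamma)$ rounds. By Theorem 6, a consistent halfspace requires $\Omega(\gamma^{-2/3})$ rounds. Insisting on a linear classifier thus costs exponentially more interaction.

**Remark 8 (sums of Lipschitz functions).** On data of margin $\gamma$, consider the convex 1-Lipschitz functions $(f_i+\gamma)_+$. Their sum has minimum zero on the unit ball, and every point of value less than $\gamma$ is a separator. Take $\gamma=2\epsilon$ and $n\ge M^{1/\gamma}$. It follows that minimizing a sum of two such functions to accuracy $\epsilon$ needs $\Omega(1/\epsilon)$ rounds in dimension $O(\epsilon^{-3}\log M)$. This is the rate of Arjevani and Shamir (2015), without their structural assumption.

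### 4.1 Proof of Theorem 6

We first construct the hard data. Each example adds up $h$ links, which increases the margin by a factor $\sqrt h$ at the price of more examples.

**Lemma 9.** *Let $M\ge400$ and $h\ge1$, and let $k\le M$ be a positive multiple of $2h$. In dimension $d\ge Ck^3\log M$, finding a separator for data sets of at most $M^{13h}$ examples with margin $\sqrt h/(4k^{3/2})$ requires at least $k-1$ rounds of $M$-bit messages.*

*Proof.* Use the links of Section 3.2 with $\delta:=1/(4k)$. They lie in dimension $kD\le Ck^3\log M$.

Each machine divides its $k/2$ levels into groups of size $h$. For every group $J$ and every choice of states $(t_j)_{j\in J}$, it forms the example $w$ defined by
$$\langle w,x\rangle:=\frac1{2\sqrt h}\Big(\frac hk\langle u_{s_1},x_1\rangle-\sum_{j\in J}\langle a_{j,t_j},x\rangle\Big).$$
This needs no communication, because $s_1=(0,0)$ is public. The number of examples is $(k/h)N^{2h}\le M^{13h}$.

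The levels in a group have the same parity, so their links have disjoint supports. Hence
$$\|w\|\le\frac{1/2+\sqrt{2h}}{2\sqrt h}\le1.$$

Suppose that $i_{k+1}$ is even. By Lemma 3, every example satisfies
$$\langle w,x^\natural\rangle\ge\frac{h\,(1/k-2\delta)}{2\sqrt h}=\frac{\sqrt h}{4k}.$$
Since $\|x^\natural\|=\sqrt k$, the data have the stated margin.

Suppose that $i_{k+1}$ is odd. From each group, take the example with $t_j=s_j$ for all $j\in J$. By Lemma 3 these examples sum to zero, so no separator exists.

Now assume that a protocol finds separators in at most $k-2$ rounds. In one more round, each machine reports whether the output separates its own examples. This determines the parity of $i_{k+1}$ with probability at least $2/3$ in $k-1$ rounds, contradicting Lemma 2. ∎

*Proof of Theorem 6.*

**Lower bound.** Put
$$h:=\lfloor\Lambda/13\rfloor\ge1,\qquad K:=h^{1/3}(4\epsilon)^{-2/3}.$$
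Since $h\le1/(13\epsilon)$, we have $2h\le K\le1/\epsilon\le M$. Let $k$ be the largest multiple of $2h$ not exceeding $K$, so that $k\ge K/2$.

The instances of Lemma 9 have margin at least $\epsilon$ and at most $M^{13h}\le n$ examples. Their dimension is at most $C\Lambda\epsilon^{-2}\log M$. Therefore
$$r\ge k-1\ge K/4\ge c\Lambda^{1/3}\epsilon^{-2/3}.$$

**Upper bound when $\Lambda=\log n/\log M$.** We run one stage for each $\Delta=1,\frac12,\frac14,\dots$ with $\Delta>\epsilon$. A stage starts from a point of the unit ball with $F\le F^\star+\Delta$, and returns one with $F\le F^\star+\Delta/2$. The origin is a valid starting point for the first stage.

In a stage, set
$$\sigma:=\frac{\Delta}{8\sqrt{2\ln n}},\qquad\rho:=\frac{\sigma\sqrt{\ln M}}6=\frac{\Delta}{48\sqrt{2\Lambda}},\qquad G_0:=\max_if_i^\sigma.$$
The expected maximum of at most $n$ centered Gaussians of variance at most one is at most $\sqrt{2\ln n}$. Together with Jensen's inequality, this gives
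$$F\le G_0\le F+\Delta/8.$$
With $G$ as in Lemma 5, we have $F^\star\le G^\star\le F^\star+\Delta/8$. The starting point therefore meets the hypothesis of that lemma.

We answer each query of Lemma 5 in one round. Every machine sends the message of Lemma 4 with $\zeta=\Delta\rho^2/1200$, and all machines form
$$\hat G:=\max_i\hat f_i+2(\|\cdot\|-1)_+.$$
Since $\Lambda\le1/\epsilon$, we have $\rho\ge c\epsilon^{3/2}$ and $\zeta\ge c\epsilon^4$. Each message thus has at most $Cd^2\epsilon^{-14}M^{1/4}\le M$ bits.

Let $x$ be the point found by Lemma 5, and let $\bar x$ be its projection onto the unit ball. Then
$$F(\bar x)\le G(x)\le F^\star+3\Delta/8,$$
as required. The stage takes $O(\Lambda^{1/3}\Delta^{-2/3})$ rounds. These costs form a geometric series with sum $O(\Lambda^{1/3}\epsilon^{-2/3})$.

**Upper bound when $\Lambda=1/\epsilon$.** Here a standard accelerated method suffices, which we use in the form of Tseng (2008). Let
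$$g_i(x):=\min_z\Big\{f_i(z)+\frac{\|x-z\|^2}{2\epsilon}\Big\},\qquad G:=\max_ig_i.$$
Each $g_i$ is convex, 1-Lipschitz and $1/\epsilon$-smooth, and $F-\epsilon/2\le G\le F$.

At a point $y$ of the unit ball, the machines send their linearizations, rounded and shifted downward, in $O(d\log(d/\epsilon))$ bits. The maximum $\ell_y$ of these affine functions satisfies, on the unit ball,
$$\ell_y\le G\le\ell_y+\frac{\|\cdot-y\|^2}{2\epsilon}+\zeta,\qquad\zeta:=\frac{\epsilon^2}{16}.$$
Start from $x_0=v_0=0$, and let $\theta_t:=2/(t+2)$. Iterate
$$\begin{aligned}y_t&=(1-\theta_t)x_t+\theta_tv_t,\\ v_{t+1}&=\operatorname*{arg\,min}_{\|v\|\le1}\Big\{\ell_{y_t}(v)+\frac{\theta_t}{2\epsilon}\|v-v_t\|^2\Big\},\\ x_{t+1}&=(1-\theta_t)x_t+\theta_tv_{t+1}.\end{aligned}$$
Let $x^\star$ minimize $G$ on the ball, and put $E_t:=G(x_t)-G(x^\star)$. The bounds on $G$, convexity of $\ell_{y_t}$ and optimality of $v_{t+1}$ give
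$$E_{t+1}\le(1-\theta_t)E_t+\frac{\theta_t^2}{2\epsilon}\big(\|v_t-x^\star\|^2-\|v_{t+1}-x^\star\|^2\big)+\zeta.$$
Divide by $\theta_t^2$ and sum, using $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. This yields
$$E_T\le\frac2{\epsilon(T+1)^2}+T\zeta.$$
For $T=\lceil3/\epsilon\rceil$ the right-hand side is at most $\epsilon/2$, so $F(x_T)\le F^\star+\epsilon$. ∎

## 5 Regression in the Maximum Norm

Two machines hold the rows of a system $Ax\approx b$ with $d$ unknowns and at most $n$ rows. The entries are integers of at most $d$ bits. In this section $F(x):=\|Ax-b\|_\infty$ and $F^\star:=\min_{x\in\mathbb R^d}F(x)$. The task is to find $x$ with $F(x)\le\alpha F^\star$.

**Theorem 10.** *Let $\alpha\ge2$, $M\ge(2d)^C$ and $n\ge M^{12}$. The least $r$ for which an $(r,M)$-protocol solves this task satisfies*
$$c\Big(\frac d{\alpha^2\log M}\Big)^{1/3}-2\ \le\ r\ \le\ C\Big(\frac{d\log n}{\alpha^2\log M}\Big)^{1/3}+C.$$

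Up to logarithmic factors, the best ratio after $r$ rounds is thus $\max\{1,\sqrt d/r^{3/2}\}$. One end of this curve is the one-pass ratio of Woodruff and Yasuda (2022). At the other end, the exponent $1/3$ of Jambulapati et al. (2022) cannot be improved, as a number of rounds or passes, by any algorithm with polynomial messages or memory. The lower bound also applies to linear programming, which contains this problem.

### 5.1 Proof of Theorem 10

**Lower bound.** Let $k$ be the largest integer with $C\alpha^2k^3\log M\le d$. We may assume $k\ge2$, and we have $k\le M$.

Use the links with $\delta:=1/(3\alpha k)$. Fix $x_1:=u_{s_1}$, and let
$$F(x_2,\dots,x_k):=\max_{j,s}|\langle a_{j,s},x\rangle|.$$
This instance has $(k-1)D\le d$ unknowns and $kN^2\le M^{12}$ rows. After rescaling the unknowns and the rows, its coefficients lie in $\{0,\pm1\}$, and its right-hand sides are integers of magnitude at most $D$.

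By Lemma 3, if $i_{k+1}$ is even then $\alpha F^\star\le2\alpha\delta<1/k$. If $i_{k+1}$ is odd, the $k$ links on the true path have values summing to one, so $F\ge1/k$ everywhere.

One additional round checks whether the output has value below $1/k$. As in Lemma 9, it follows from Lemma 2 that $r\ge k-1$.

**Upper bound.** We use the theorem of Kiefer and Wolfowitz (1960). For finitely many vectors $c_j\in\mathbb R^{d+1}$, choose probability weights $\lambda_j$ maximizing the determinant of $\sum_j\lambda_jc_jc_j^\top$ on the span of the vectors. The optimal matrix is unique, at most $(d+1)(d+2)/2$ nonzero weights suffice, and
$$\sum_j\lambda_j\langle c_j,z\rangle^2\le\max_j\langle c_j,z\rangle^2\le(d+1)\sum_j\lambda_j\langle c_j,z\rangle^2\qquad\text{for all }z.$$

Each machine applies this to its rows of $(A,-b)$. In the first round it sends the rows of nonzero weight, from which its optimal matrix can be recomputed. Averaging the two quadratic forms at $z=(x,1)$ gives a public quadratic function $Q^2$ with
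$$Q\le F\le\beta Q,\qquad\beta:=\sqrt{2d+2}.$$

Discard the directions along which $Q$ is constant, since every row is constant along them too. After an affine change of variables, $Q(x)^2=\nu^2+\|x\|^2$ for some $\nu\ge0$. It follows that:

- $\nu\le F^\star\le F(0)\le\beta\nu$;
- every minimizer has norm at most $F^\star$;
- every row has slope of norm at most $\beta$, and offset of magnitude at most $\beta\nu$.

If $\nu=0$ or $\alpha\ge\beta$, output the origin.

Otherwise, one of the $O(\log d)$ values $R=\nu,2\nu,4\nu,\dots\le2\beta\nu$ lies in $[F^\star,2F^\star]$. For each such value of $R$, the function $x\mapsto F(Rx)/(\beta R)$ satisfies Assumption 1 with $2n$ pieces. Apply Theorem 6 to all of these functions in parallel, with $\lfloor\sqrt M\rfloor$ bits for each and accuracy $\epsilon:=(\alpha-1)/(4\beta)$. This takes the stated number of rounds.

For the correct $R$, the resulting point has error at most $\beta R\epsilon\le(\alpha-1)F^\star/2$. In a last round, the machines report their values at all candidates to accuracy $(\alpha-1)\nu/4$. The candidate with the smallest reported maximum satisfies $F\le\alpha F^\star$. ∎

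## 6 Smooth Strongly Convex Objectives

Let $x^\star$ now denote the minimizer of $f_1+f_2$ on $\mathbb R^d$.

**Theorem 11.** *Let $\kappa\ge10^4$, $0<\epsilon\le1/\kappa$, $M\ge\sqrt\kappa\ln\frac1\epsilon$ and*
$$d\ge C\kappa^{3/2}\log\kappa\,\log M.$$
*Every $(r,M)$-protocol that finds $\hat x$ with $\|\hat x-x^\star\|\le\epsilon\|x^\star\|$ under Assumption 2 has*
$$r\ge\frac{\sqrt\kappa}{96}\ln\frac1\epsilon.$$

Accelerated gradient descent attains this rate by exchanging one gradient per round. In the regime of the theorem, Hessians, higher derivatives and exact local solvers can therefore save only a constant factor in the worst case. The hard functions cannot be quadratic, since a quadratic fits in one long message.

For a given large dimension, we may choose $\kappa$ as large as the theorem allows. This gives a lower bound of
$$\Omega\Big(\Big(\frac d{\log d\,\log M}\Big)^{1/3}\log\frac1\epsilon\Big)$$
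rounds for convex optimization at high accuracy.

### 6.1 Proof of Theorem 11

We prescribe the value and gradient of $f_i$ at one point for each path that machine $i$ considers possible. To extend these data to a function, we use Theorem 4 of Taylor et al. (2017).

It states the following, for $\mu<L$. Finitely many triples $(x,g,\phi)$ of points, gradients and values are interpolated by an $L$-smooth, $\mu$-strongly convex function if and only if every ordered pair of triples satisfies
$$\phi'-\phi-\langle g,x'-x\rangle\ge\frac{\frac1L\|g'-g\|^2+\mu\|x'-x\|^2-\frac{2\mu}L\langle g'-g,x'-x\rangle}{2(1-\mu/L)}.$$
By rescaling, we may take $L=\sqrt\kappa$ and $\mu=1/\sqrt\kappa$. Since $2|\langle a,b\rangle|\le\|a\|^2+\|b\|^2$, it then suffices to verify
$$\phi'-\phi-\langle g,x'-x\rangle\ge\kappa^{-1/2}\big(\|x'-x\|^2+\|g'-g\|^2\big).\tag{4}$$

Set
$$\theta:=\frac{48}{\sqrt\kappa}<\frac12,\qquad q:=\sqrt{1-\theta},\qquad\delta:=\frac\theta4,\qquad W:=\Big\lceil\frac2\theta\ln\frac{33}\theta\Big\rceil.$$
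Then $b:=q^W/(1-q^W)\le\theta/32$. We use $W$ orthogonal blocks of dimension $D$, which fit in $\mathbb R^d$ by assumption.

Let $k$ be even. A *path* is a sequence $\omega=(t_1,\dots,t_k)\in\mathcal S^k$ with $t_1=s_1$. It is *possible for machine $i$* if $t_{j+1}=P_j(t_j)$ for every $j<k$ such that machine $i$ holds $\pi_j$.

Let $e_j$ be the vector $q^ju_{t_j}$, placed in block $j\bmod W$. With $\varsigma_j:=(-1)^{j+1}$, define
$$x_\omega:=\sum_je_j,\qquad g_\omega:=\sum_j\varsigma_je_j,\qquad\phi_\omega:=\sum_{j<l}\varsigma_j\langle e_j,e_l\rangle.$$

**Lemma 12.** *The triples $(x_\omega,g_\omega,\phi_\omega)$ of the paths possible for machine 1 satisfy (4). So do the triples $(x_\omega,-g_\omega,-\phi_\omega)$ of the paths possible for machine 2. Moreover, $\|x_{\omega'}-x_\omega\|\ge q^k$ for any two distinct paths.*

*Proof.* Fix two paths. Write $\Delta_j:=e'_j-e_j$ and $S:=\sum_j\|\Delta_j\|^2$. By (2), either $\Delta_j=0$ or
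$$2(1-\delta)q^{2j}\le\|\Delta_j\|^2\le2(1+\delta)q^{2j}.\tag{5}$$
In both cases $q^j\|\Delta_j\|\le\|\Delta_j\|^2$.

*Levels that share a block.* The levels after $j$ in the same block are $j+W,j+2W,\dots$, and their vectors $e_l$ have total norm at most $bq^j$. Hence
$$\sum_{j<l}|\langle\Delta_j,e_l\rangle|\le bS,\qquad\sum_{j<l}|\langle\Delta_j,e'_l\rangle|\le bS.\tag{6}$$
It follows that both $\|x_{\omega'}-x_\omega\|^2$ and $\|g_{\omega'}-g_\omega\|^2$ differ from $S$ by at most $4bS\le S/16$. With (5), this proves the last claim. It also shows that the two squared norms sum to at most $3S$.

*The left-hand side of (4).* We have
$$\phi_{\omega'}-\phi_\omega=\sum_{j<l}\varsigma_j\big(\langle\Delta_j,e'_l\rangle+\langle e_j,\Delta_l\rangle\big).$$
Also $-\langle e_j,\Delta_j\rangle=\frac12\|\Delta_j\|^2$, because $\|e'_j\|=\|e_j\|$. Therefore
$$\phi_{\omega'}-\phi_\omega-\langle g_\omega,x_{\omega'}-x_\omega\rangle=\frac12\sum_j\varsigma_j\|\Delta_j\|^2+\sum_{j<l}\big(\varsigma_j\langle\Delta_j,e'_l\rangle-\varsigma_l\langle\Delta_j,e_l\rangle\big).\tag{7}$$
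By (6), the last sum has magnitude at most $2bS\le\theta S/16$.

*Pairing consecutive levels.* Suppose that both paths are possible for the holder of $\pi_j$. Then $\Delta_j=0$ implies $\Delta_{j+1}=0$. By (5),
$$\|\Delta_{j+1}\|^2\le q^2\frac{1+\delta}{1-\delta}\|\Delta_j\|^2\le\Big(1-\frac\theta2\Big)\|\Delta_j\|^2,$$
and so
$$\frac12\big(\|\Delta_j\|^2-\|\Delta_{j+1}\|^2\big)\ge\frac\theta8\big(\|\Delta_j\|^2+\|\Delta_{j+1}\|^2\big).\tag{8}$$

For machine 1, sum (8) over the pairs $(1,2),\dots,(k-1,k)$. The first term on the right of (7) is then at least $\theta S/8$.

For machine 2, all signs in (7) are reversed, and we use the pairs $(2,3),\dots,(k-2,k-1)$. Level 1 contributes zero and level $k$ contributes $\frac12\|\Delta_k\|^2$. So the same bound holds.

For both machines, the left-hand side of (4) is at least $\theta S/16=3S/\sqrt\kappa$. This proves (4). ∎

*Proof of Theorem 11.* The assumptions give $M\ge400$. If $r\ge M$, the claim is immediate. Otherwise let $k$ be the even number in $\{r+2,r+3\}$, and pad the protocol to $k-2\le M$ rounds.

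By Lemma 12, each machine can choose a function $f_i$ satisfying Assumption 2 that interpolates its triples. This choice depends only on its own maps.

The true path $\omega^\star=(s_1,\dots,s_k)$ is possible for both machines, and their gradients at $x_{\omega^\star}$ cancel. Hence
$$x^\star=x_{\omega^\star},\qquad\|x^\star\|\le\frac1{1-q}\le\frac2\theta.$$

Suppose that $2\epsilon/\theta<q^k/2$. Whenever the protocol succeeds, $x^\star$ is then the point $x_\omega$ nearest to $\hat x$. This identifies $i_k$ with probability at least $2/3$ after $k-2$ rounds, contradicting Lemma 2. Therefore
$$e^{-\theta k}\le q^k\le\frac{4\epsilon}\theta=\frac{\epsilon\sqrt\kappa}{12}\le\frac{\sqrt\epsilon}{12}.$$
We conclude that
$$r\ge k-3\ge\frac1{2\theta}\ln\frac1\epsilon+\frac{\ln12}\theta-3\ge\frac{\sqrt\kappa}{96}\ln\frac1\epsilon.\qquad∎$$

## 7 Conclusion

We determined the round complexity of distributed large-margin classification up to a constant factor, including its dependence on the number of examples and the message length. The same construction gives the nearly optimal trade-off for $\ell_\infty$ regression. It also shows that the classical round lower bounds for smooth and Lipschitz objectives hold for all protocols with long messages.

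Two questions remain open. Our protocol assumes unlimited local computation and messages of large polynomial length, and we do not know whether an efficient protocol attains the same rate without logarithmic losses. For general convex functions at high accuracy, we prove that about $d^{1/3}\log\frac1\epsilon$ rounds are necessary, but we do not prove that this many suffice.

## References

- D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- M. Braverman, G. Kol, S. Moran and R. R. Saxena. Near optimal distributed learning of halfspaces with two parties. *COLT*, 2021.
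- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- H. Daumé III, J. M. Phillips, A. Saha and S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
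- A. Jambulapati, Y. P. Liu and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.
- D. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. *COLT*, 2025.
- R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
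- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.
- S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.
- B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
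- A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 2020.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
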